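# A One-Pass Approximation Scheme for Capacitated Sum-of-Ratios Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assortment planning under the nested logit model leads to maximizing a sum of ratios, with positive weights and exponents in $[0,1]$, under one capacity constraint. We give a short proof of the approximation theorem of Rusmevichientong, Shen and Shmoys for a fixed number of product groups, using one pass over the products and one exchange argument. A small change gives a polynomial operation count for any number of groups.

**Keywords:** Sum-of-Ratios, Fully Polynomial-time Approximation Scheme, Assortment Planning.

## 1. Motivation and Introduction

A retailer with limited shelf space has to decide which products to display, knowing that customers substitute among them. The nested logit model describes this substitution by sorting the products into groups. Rusmevichientong, Shen and Shmoys [11] reduced the retailer's problem to maximizing a sum of ratios, one per group, under a capacity constraint. Their main theorem is a polynomial-time approximation scheme (PTAS) for this problem when the number of groups is fixed. Its proof builds on Frieze and Clarke [6]. It separates large groups from small ones, enumerates the leading products of each, and bounds the integrality gap and the sensitivity of a family of linear programs.

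Later work treated constraints within and across groups [5, 7] and obtained fully polynomial schemes (FPTAS). Mittal and Schulz [9] handle a fixed number of ratios through approximate Pareto frontiers [10]. For each point of a grid of target values, they round the coefficients and call a pseudo-polynomial algorithm for an exact version of the problem. Their framework remains in use [3]. Désir, Goyal and Zhang [2] guess the optimal numerators and denominators, rescale the data for each guess, and solve a dynamic program on each rescaled instance. Segev [12] treats the general nested logit model by discretizing a continuous-state dynamic program and analyzing its sensitivity.

In this paper, we prove the theorem of [11] without linear programs, guesses or rescaled instances. We scan the products once. Whenever two partial assortments have nearly the same numerators and denominators, we keep the cheaper one. Each step changes the best attainable value by a factor close to one, and multiplying these factors gives the result. The problem contains the knapsack problem, and the proof is about as long as the usual proof of an FPTAS for that special case.

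The tool is classical. Trimming a list of partial solutions goes back to Ibarra and Kim [8], and Woeginger [13] developed it into a general theory. Closest to our algorithm is the multiobjective knapsack scheme of Erlebach, Kellerer and Pferschy [4], which uses geometric intervals in each profit coordinate; see also [1] for nonlinear objectives. Estimating a sum by its largest term is standard as well. We claim neither these ideas nor the existence of an FPTAS. Our contribution is the direct proof that they give for this problem, with an operation count that does not depend on the magnitudes of the data. The proof uses no outside results.

## 2. Problem Formulation

The products $1,\dots,N$, where $N\ge2$, are partitioned into nonempty groups $H_1,\dots,H_G$. Product $\ell$ has a value $u_\ell\ge0$, a weight $v_\ell>0$ and a cost $c_\ell\ge0$. Group $g$ has an exponent $\alpha_g\in[0,1]$. For a set $S$ of products, write

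$$u_g(S)=\sum_{\ell\in S\cap H_g}u_\ell,\qquad v_g(S)=\sum_{\ell\in S\cap H_g}v_\ell,\qquad c(S)=\sum_{\ell\in S}c_\ell .$$

Given a capacity $C\ge0$, call $S$ *feasible* if $c(S)\le C$. The SUM OF RATIOS problem is

$$(\mathrm{SOR})\qquad Z^*=\max\left\{f(S):=\sum_{g=1}^G\frac{u_g(S)}{v_g(S)^{\alpha_g}}\ \middle|\ S\text{ is feasible}\right\},$$

where a group that $S$ does not meet contributes zero.

The assumption $u_\ell\ge0$ loses nothing. From any feasible set, we may remove every group with a nonpositive numerator and then every remaining product of negative value. Neither step lowers $f$ or raises the cost.

Running times count arithmetic operations, comparisons, table lookups and evaluations of the powers $x^{\alpha_g}$, which the algorithm of [11] also needs. We write $[\ell]=\{1,\dots,\ell\}$ and $[0]=\emptyset$.

## 3. An FPTAS for SOR when $G$ is Fixed

The following theorem is our main result.

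**Theorem 3.1** (Approximation Scheme). *Consider the SOR problem of Section 2 with $G$ fixed.*

*(a) For each $0<\epsilon<1$, the algorithm* TRIM$(\epsilon)$ *returns a feasible set $S$ with $f(S)\ge(1-\epsilon)Z^*$. It uses $O(GNB^{2G}\log B)$ operations, where $B=O(N^2\log N/\epsilon)$.*

*(b) For each integer $k\ge2$ and each $\delta>0$, a feasible set $S$ with*

$$Z^*-f(S)\le\frac{k}{k-2}\left(\delta+\frac2k\right)Z^*$$

*can be found in $O(N^{(k+1)G})$ operations. The implied constant depends only on $G$. For $k=2$, the inequality is read as vacuous.*

Part (b) contains [11, Theorem 4.1], which gives the same guarantee in time

$$O\left(G\times\mathrm{LP}\times\left\{N^{k+1}\times\frac{\log(Nv^*)\,\log C}{\log^2(1+\delta)}\right\}^G\right).$$

Here $v^*=\max_\ell v_\ell$, and LP is the time to solve a linear program with $N$ variables and two constraints. The logarithmic factor counts grid points and is understood to be at least one. Part (b) removes both this factor and LP.

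We need two short lemmas. Let $\rho=1+\epsilon/(2N)$, and define the grid

$$\Gamma=\{0\}\cup\left\{u_i\rho^t,\ v_i\rho^t\ \middle|\ i\in[N],\ t=0,1,\dots,\lfloor\log_\rho N\rfloor\right\}.$$

Its size is $B:=|\Gamma|=O(N^2\log N/\epsilon)$. For $x\ge0$, let $\langle x\rangle$ be the largest grid point not exceeding $x$.

**Lemma 3.2** (Grid Accuracy). *If $x=u_g(S)$ or $x=v_g(S)$ for some $g$ and $S$, then $\langle x\rangle\le x\le\rho\langle x\rangle$.*

*Proof.* This is clear for $x=0$. Otherwise, let $w$ be the largest term of the sum $x$. Then $w\le x\le Nw$, so for $t=\lfloor\log_\rho(x/w)\rfloor$ the point $w\rho^t$ belongs to $\Gamma$ and lies in $(x/\rho,\,x]$. ∎

The *label* of a set $S$ is the list of its rounded numerators and denominators,

$$\big(\langle u_1(S)\rangle,\langle v_1(S)\rangle,\dots,\langle u_G(S)\rangle,\langle v_G(S)\rangle\big).$$

Sets with the same label are almost interchangeable, whatever is added to them later.

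**Lemma 3.3** (Exchange). *If $S$ and $S'$ have the same label and $T$ is disjoint from both, then $f(S'\cup T)\ge\rho^{-2}f(S\cup T)$.*

*Proof.* By Lemma 3.2, $u_g(S')\ge u_g(S)/\rho$ and $v_g(S')\le\rho\,v_g(S)$ for every $g$. Since $u_g(T)$ and $v_g(T)$ are nonnegative, the same inequalities hold for $S'\cup T$ and $S\cup T$. Each positive term of $f(S\cup T)$ therefore shrinks by a factor of at most $\rho^{1+\alpha_g}\le\rho^2$. ∎

This suggests keeping only one set for each label.

> **TRIM$(\epsilon)$**
>
> **Input:** An SOR instance and a parameter $0<\epsilon<1$.
>
> **Description:** Set $\mathcal L_0=\{\emptyset\}$. For $\ell=1,\dots,N$, the *candidates* are the feasible sets of the form $S$ or $S\cup\{\ell\}$ with $S\in\mathcal L_{\ell-1}$. Form $\mathcal L_\ell$ by keeping one cheapest candidate for each label that occurs.
>
> **Output:** A set in $\mathcal L_N$ with the largest value of $f$.

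### 3.1 Proof of the Main Result (Theorem 3.1)

We begin with the guarantee in part (a). Let $A_0$ be an optimal set. We construct feasible sets $A_1,\dots,A_N$ such that

$$A_\ell\cap[\ell]\in\mathcal L_\ell\qquad\text{and}\qquad f(A_\ell)\ge\rho^{-2\ell}Z^*. \tag{1}$$

Both conditions hold for $\ell=0$. Given $A_{\ell-1}$, split it into $S=A_{\ell-1}\cap[\ell]$ and $T=A_{\ell-1}\setminus[\ell]$. The set $S$ is feasible and $S\setminus\{\ell\}\in\mathcal L_{\ell-1}$, so $S$ is a candidate at step $\ell$. Hence $\mathcal L_\ell$ contains a set $S'\subseteq[\ell]$ with the same label and with $c(S')\le c(S)$. The set $A_\ell=S'\cup T$ is then feasible, and it satisfies (1) by Lemma 3.3. At the end we have $A_N\in\mathcal L_N$, so the output has value at least

$$\rho^{-2N}Z^*\ge e^{-\epsilon}Z^*\ge(1-\epsilon)Z^*.$$

For the running time, keep each list in a table with $B^{2G}$ cells, one per label. Represent a set by its cost, its $2G$ sums and a pointer to its predecessor. Each of the $N$ steps has at most $2B^{2G}$ candidates, and binary search in the sorted grid finds the cell of a candidate in $O(G\log B)$ operations. The total is $O(GNB^{2G}\log B)$, which also covers sorting the grid and choosing the output. This proves (a).

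For part (b), the empty set suffices when $k\le4$, because the permitted relative error is at least $2/(k-2)\ge1$. When $k\ge5$, run TRIM$(2/k)$, whose relative error $2/k$ is within the permitted one. Now $B=O(kN^2\log N)$, and thus

$$NB^2\log B=O\big(k^3N^5\log^3N\big)=O\big(N^{k+1}\big),$$

since $\log^3N=O(N)$ and $k^3=O(2^{k-5})=O(N^{k-5})$. As $NB^{2G}\log B\le(NB^2\log B)^G$, part (b) follows. ∎

For rational data and rational $\epsilon$, the pass uses only rational numbers of polynomial length. Powers appear only in the final choice, where values with relative error $O(\epsilon)$ suffice after scaling $\epsilon$ by a constant. The scheme is therefore also an FPTAS in the bit model.

## 4. Connection to Assortment Planning when $G$ is Arbitrary

This section is not needed for Theorem 3.1. It shows that the same pass handles any number of groups, and that it applies to the retailer's problem without the parametric search of [11]. An FPTAS for the retailer's problem with arbitrary $G$ is already known [12].

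In the nested logit model, group $g$ has a dissimilarity factor $\tau_g\in(0,1]$, and product $\ell\in H_g$ has a mean utility $\eta_\ell$ and a profit $\pi_\ell\ge0$. Put $v_\ell=e^{\eta_\ell/\tau_g}$. A customer offered $S$ buys $\ell\in S\cap H_g$ with probability

$$\frac{v_\ell}{v_g(S)}\cdot\frac{v_g(S)^{\tau_g}}{1+d(S)},\qquad\text{where } d(S)=\sum_{h=1}^G v_h(S)^{\tau_h}.$$

With $u_\ell=\pi_\ell v_\ell$ and $\alpha_g=1-\tau_g$, the expected profit is $f(S)/(1+d(S))$. The ASSORTMENT problem is to maximize this quantity over feasible sets, and we take the weights $v_\ell$ as given. Note that $d$ is the function $f$ with each $u_\ell$ replaced by $v_\ell$.

**Proposition 4.1** (Arbitrary $G$). *For every $G$ and $0<\epsilon<1$, both SOR and ASSORTMENT, as defined above, can be solved within a factor $1-\epsilon$ in a number of operations bounded by a polynomial in $N$ and $1/\epsilon$ that does not depend on $G$.*

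*Proof.* Take $\rho=1+\epsilon/(3N)$. Add to $\Gamma$ the points $w\rho^t/N$, where $t$ is an integer in $[0,\,2\log_\rho N]$ and $w$ is $u_i/v_j^{\alpha_g}$ or $v_i/v_j^{\alpha_g}$ for some $g$ and some $i,j\in H_g$. The grid now has $\hat B=O(N^3\log N/\epsilon)$ points.

Lemma 3.2 then holds for $x=f(S)$ as well. Indeed, suppose $f(S)>0$ and write

$$f(S)=\sum_{g=1}^G\ \sum_{i\in S\cap H_g}\frac{u_i}{v_g(S)^{\alpha_g}}.$$

Let $i\in S\cap H_g$ give the largest term, let $j$ have the largest weight in $S\cap H_g$, and set $w=u_i/v_j^{\alpha_g}$. Since $v_j\le v_g(S)\le Nv_j$, the largest term lies in $[w/N,\,w]$. Hence $w/N\le f(S)\le Nw$, and some grid point lies in $(f(S)/\rho,\,f(S)]$. The same argument applies to $d(S)$.

Number the products group by group. At a step $\ell\in H_g$, give a candidate $S\subseteq[\ell]$ the label

$$\big(\langle f(S\setminus H_g)\rangle,\ \langle d(S\setminus H_g)\rangle,\ \langle u_g(S)\rangle,\ \langle v_g(S)\rangle\big).$$

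If $T\subseteq[N]\setminus[\ell]$, then $H_g$ is the only group that can meet both $S$ and $T$. Therefore

$$f(S\cup T)=f(S\setminus H_g)+\frac{u_g(S)+u_g(T)}{\big(v_g(S)+v_g(T)\big)^{\alpha_g}}+f(T\setminus H_g),$$

and likewise for $d$, with $v_g$ in the numerator. As in Lemma 3.3, replacing $S$ by a candidate with the same label lowers $f(S\cup T)$ by a factor of at most $\rho^2$. It raises $d(S\cup T)$ by a factor of at most $\rho$, since the middle term of $d$ is $(v_g(S)+v_g(T))^{1-\alpha_g}$. Either objective thus falls by a factor of at most $\rho^3$.

Run TRIM with these labels, and output the set in $\mathcal L_N$ that is best for the objective at hand. The construction in Section 3.1 shows that its value is at least $\rho^{-3N}\ge1-\epsilon$ times the optimum. The four quantities behind a label can be updated in $O(1)$ operations, including when a new group begins. The total is therefore $O(N\hat B^4\log\hat B)$ operations. ∎
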